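# A Short Convergence Proof for the Cluster-based Distributed Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moradian and Kia proposed a continuous-time distributed algorithm for convex problems with affine coupling constraints, in which every agent selects its own penalty parameter. Their main theorem states that it converges to a primal-dual solution for convex local costs and arbitrary positive parameters. We give a short, elementary proof of this theorem. One energy identity, applied to the trajectory and to its velocity, yields an integral estimate. Convergence to a point, and exponential convergence for strongly convex costs with Lipschitz gradients, then follow in a few lines each. The proof includes unequal penalty parameters. For these the Lyapunov function of the original proof is undefined, and a two-agent example shows that no cost-independent quadratic form can replace it.

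## 1 Introduction

Let the agents $\mathcal V=\{1,\dots,N\}$ exchange information over an undirected graph. Agent $i$ holds a decision vector $x^i\in\mathbb R^{n^i}$, a convex cost $f^i$, and a matrix $w^i\in\mathbb R^{p\times n^i}$ with rows $[w^i]_k$. Their common task is

$$
\min_x\ \sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i=1}^N [w^i]_k\,x^i=b_k,\qquad k=1,\dots,p. \tag{1}
$$

Economic dispatch and other resource allocation problems have this form.

Building on the saddle-point dynamics of [1] and on the preliminary work [2], Moradian and Kia [3] designed a distributed solver for (1). Each constraint is handled on a subgraph containing the agents it involves, and each agent chooses a penalty parameter $\rho^i$ without consulting the others. Their main result [3, Theorem 3.1] is convergence to a solution for convex costs and all $\rho^i>0$. Its proof passes to Laplacian eigenvector coordinates, applies LaSalle's principle to a quadratic Lyapunov function, and concludes with a semistability theorem. Exponential convergence [3, Theorem 3.2] uses a second Lyapunov function, with weights tuned to the Laplacian spectra and the costs. The computation underlying both arguments requires the $\rho^i$ to agree on each subgraph (see Section 4). We know of no other proof of the theorem as stated.

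The closest related analyses are based on passivity. They treat proportional-integral consensus dynamics [4], primal-dual flows without strict convexity [5], and networks of unlike agents that each satisfy a passivity condition [6]. Our energy identity is of the same type. We also borrow four classical devices:

- Averaging a convexity inequality over the past of a trajectory is the idea behind the multipliers of O'Shea [7] and Zames and Falb [8]. See [9] for the relation between multipliers and Bregman divergences.
- Evaluating an energy on the velocity is Krasovskii's method, used for primal-dual flows in [10, 11].
- Recentering an estimate at a limit point is familiar from Opial's lemma [12].
- Deducing exponential decay from square integrability goes back to Datko [13]. Nonlinear versions, including comparison with a related stable system, are in [14].

Every instance of these devices that we need is proved below.

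This paper makes two contributions. (a) We derive both convergence theorems of [3], for arbitrary local parameters, from a single estimate. The derivation needs no eigenvector coordinates, no invariance or semistability theorem, and no second Lyapunov function. (b) We show that the original type of Lyapunov function cannot handle unequal parameters. The results of [3] on inequality constraints, and its remark on switching graphs, are outside our scope.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_S^2=x^\top Sx$ for a positive definite matrix $S$. A superscript $i$ marks a variable of agent $i$, and the same letter without it denotes the stack over all agents. If $L$ is symmetric and positive semidefinite, its pseudoinverse $L^+$ is positive definite on $\operatorname{range}L$, and $LL^+y=y$ for $y\in\operatorname{range}L$.

For a differentiable convex function $f$, the Bregman divergence

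$$
D(x,x')=f(x)-f(x')-\nabla f(x')^\top(x-x')
$$

is nonnegative. So is $(x-x')^\top(\nabla f(x)-\nabla f(x'))$. The latter is positive for $x\ne x'$ if $f$ is strictly convex, and at least $\alpha\|x-x'\|^2$ if $f$ is $\alpha$-strongly convex. Taking difference quotients along a curve $x(t)$, with $h(t)=\nabla f(x(t))$, gives

$$
\dot x^\top\dot h\ge0\quad\text{wherever both derivatives exist.} \tag{2}
$$

The Laplacian of a connected graph with weights $a_{ij}=a_{ji}\ge0$ is symmetric and positive semidefinite. Its kernel consists of the constant vectors, and its range of the vectors with zero sum.

## 3 The Distributed Continuous-Time Solver

Constraint $k$ is assigned a set of agents $\mathcal V_k\subseteq\mathcal V$, a gain $\beta_k>0$, and numbers $\bar b^i_k$ with $\sum_{i\in\mathcal V_k}\bar b^i_k=b_k$.

**Assumption 3.1** *(Costs and graphs):* Every $f^i$ is convex and differentiable with locally Lipschitz gradient, and (1) has a minimizer. Every $\mathcal V_k$ induces a connected subgraph and contains all $i$ with $[w^i]_k\neq0$.

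Put $W=[w^1,\dots,w^N]$. A feasible point is optimal exactly when the gradient of the total cost there is orthogonal to $\ker W$. Thus $x^\star$ solves (1) if and only if, for some $\nu^\star\in\mathbb R^p$, it satisfies the KKT conditions

$$
\nabla f^i(x^{i\star})+w^{i\top}\nu^\star=0\quad(i\in\mathcal V),\qquad Wx^\star=b. \tag{3}
$$

Agent $i$ keeps two scalars $v^i_k,y^i_k$ for each $k$ with $i\in\mathcal V_k$. Stacking over these $k$ gives vectors $v^i,y^i,\bar b^i$ and a matrix $B^i$ with rows $[w^i]_k$. In terms of the residual $r^i=B^ix^i-\bar b^i-y^i$, algorithm (7) of [3] reads

$$
\dot y^i_k=\beta_k\sum_{j\in\mathcal V_k}a_{ij}(v^i_k-v^j_k), \tag{4a}
$$

$$
\dot v^i=r^i-\dot y^i, \tag{4b}
$$

$$
\dot x^i=-(1+\rho^i)\big(\nabla f^i(x^i)+B^{i\top}v^i\big)-\rho^iB^{i\top}r^i, \tag{4c}
$$

with $\rho^i\ge0$.

We write (4a) as $\dot y=Lv$. Up to the ordering of coordinates, $L$ is block diagonal, and its blocks are the subgraph Laplacians multiplied by $\beta_k$. The initialization prescribed in [3], namely $\sum_{i\in\mathcal V_k}y^i_k(0)=0$ for all $k$, therefore says that the state $z=(x,v,y)$ starts in the invariant subspace

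$$
\mathcal Z=\{(x,v,y):\ y\in\operatorname{range}L\}.
$$

A state is an equilibrium exactly when $Lv=0$, $r=0$, and $\nabla f^i(x^i)+B^{i\top}v^i=0$ for all $i$. The first condition says that $v^i_k=\nu_k$ does not depend on $i$, and then $B^{i\top}v^i=w^{i\top}\nu$. Under the second, $y\in\operatorname{range}L$ is equivalent to $Wx=b$. Hence the equilibria in $\mathcal Z$ correspond one-to-one to the solutions of (3). In particular, there is at least one.

The following estimate carries the whole analysis.

**Lemma 3.1** *(Basic estimate):* Let Assumption 3.1 hold, and let $z^\star\in\mathcal Z$ be any equilibrium of (4). Put $h^i=\nabla f^i(x^i)-\nabla f^i(x^{i\star})$ and

$$
\Phi=v^\top Lv+\sum_{i=1}^N\Big(\rho^i\|\dot x^i\|^2+(x^i-x^{i\star})^\top h^i\Big)\ \ge 0.
$$

Every solution of (4) starting in $\mathcal Z$ exists for all $t\ge0$ and satisfies

$$
\|z(t)-z^\star\|^2+\int_0^t\Phi\,ds\ \le\ C\big(\|z(0)-z^\star\|^2+\|h(0)\|^2\big), \tag{5}
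$$

where $C$ depends only on $L$, the $B^i$ and the $\rho^i$.

**Theorem 3.1** *(Convergence for convex costs):* Let Assumption 3.1 hold, and let the $\rho^i>0$ be arbitrary. Then every solution of (4) starting in $\mathcal Z$ converges to an equilibrium in $\mathcal Z$. In particular, $x^i(t)\to x^{i\star}$ and $v^i_k(t)\to\nu^\star_k$ for some solution $(x^\star,\nu^\star)$ of (3). The same holds if agents with strictly convex costs are allowed to use $\rho^i=0$.

**Theorem 3.2** *(Exponential convergence for strongly convex costs):* Let Assumption 3.1 hold, let $W$ have full row rank, and let every $f^i$ be strongly convex with globally Lipschitz gradient. Then, for any $\rho^i\ge0$, system (4) has a unique equilibrium $z^\star\in\mathcal Z$. There are $K,\lambda>0$ such that every solution starting in $\mathcal Z$ satisfies

$$
\|z(t)-z^\star\|\le Ke^{-\lambda t}\|z(0)-z^\star\|,\qquad t\ge0.
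$$

The three proofs are in Appendix A.

**Remark 3.1** *(Relation to the statements in [3]):* These theorems contain Theorems 3.1 and 3.2 of [3]. We do not require $f^i$ to be a sum of functions of one variable, and Theorem 3.1 needs no rank condition. When some $\rho^i=0$, the statement of [3, Theorem 3.2] gives only asymptotic convergence.

**Remark 3.2** *(Idea of the proof):* After a change of variables, (4) is a passive linear system driven by the gradients. The gradient of agent $i$ enters through a first-order filter with time constant $\tau_i=1+\rho^i/(1+\rho^i)$. The filter spoils monotonicity by at most an averaged Bregman divergence $G_i$. In the energy balance of the velocity, the same quantity appears with the favorable sign and an extra factor $1/\tau_i^2$. Whatever parameters the agents choose, $\tau_i<2$. Adding four times the energy of the velocity therefore compensates for all the agents at once.

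## 4 An example with two agents

This section explains why the proof uses more than a quadratic form in the state. The proofs of the theorems do not depend on it.

If all $\rho^i$ equal $\rho$ and the equilibrium is moved to the origin, the Lyapunov function of [3] is, in our notation,

$$
\tfrac12\big(\|x\|^2+\|v\|^2+\rho\|v+y\|^2+(1+\rho)\,y^\top L^+y\big).
$$

Its derivative is $-(1+\rho)x^\top h-\rho\|r\|^2-v^\top Lv\le0$. For general parameters, [3, Appendix A] forms the last term by multiplying $\operatorname{diag}(1+\rho^i)_{i\in\mathcal V_k}$, of order $|\mathcal V_k|$, by the inverse of a reduced Laplacian, of order $|\mathcal V_k|-1$. This has a meaning when the first factor is a scalar. The next result shows that no other choice of matrix repairs the general case.

**Proposition 4.1** *(No cost-independent quadratic Lyapunov function):* Take two scalar agents with the constraint $x^1+x^2=0$, with $\bar b=0$ and $\beta_1a_{12}=1$, and with costs $f^i(x^i)=\frac12c_i(x^i)^2$. If $\rho^1\ne\rho^2$, no positive definite quadratic form $Q$ on $\mathcal Z$ is nonincreasing along (4) for all $c_1,c_2>0$.

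**Proof.** Suppose $Q$ is such a form. Put $\sigma=(1,-1)^\top$, $\mathbf 1=(1,1)^\top$, $d_i=\rho^i/(1+\rho^i)$ and $\Delta=\operatorname{diag}(d_1,d_2)$. Then $L=\sigma\sigma^\top$, and on $\mathcal Z$ we have $y=q\sigma$ with $\dot q=\sigma^\top v$.

Letting $c_i\to\infty$ in $\dot Q\le0$ gives $x^i\,\partial Q/\partial x^i\ge0$ everywhere. The linear form $\partial Q/\partial x^i$ is therefore a multiple of $x^i$, so

$$
Q=\sum_{i=1}^2\frac{\kappa_i(x^i)^2}{2(1+\rho^i)}+U(v,q),\qquad \kappa_i>0.
$$

Letting $c_1,c_2\to0$ instead gives

$$
F:=-x^\top\operatorname{diag}(\kappa)\big(v+\Delta(x-q\sigma)\big)+\nabla_vU^\top(x-q\sigma-\sigma\sigma^\top v)+\partial_qU\,\sigma^\top v\le0 .
$$

On the plane $x=q\sigma$, $v=\theta\mathbf 1$ we have $F=(\kappa_2-\kappa_1)q\theta$. Hence $\kappa_1=\kappa_2$, and we scale $Q$ so that both equal $1$.

Now $F$ attains its maximum $0$ at every point of this plane, so its gradient vanishes there. The equations $\nabla_xF=0$ and $\sigma^\top\nabla_vF=0$ read

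$$
\nabla_vU=\theta\mathbf 1+q\Delta\sigma,\qquad \partial_qU=q+\sigma^\top\nabla_vU=(1+d_1+d_2)q .
$$

Thus $U(\theta\mathbf 1,q)$ has $\theta$-derivative $2\theta+(d_1-d_2)q$ and $q$-derivative $(1+d_1+d_2)q$. Equality of mixed partial derivatives forces $d_1=d_2$, a contradiction. ∎

## 5 Conclusions

The algorithm of Moradian and Kia converges for convex costs and uncoordinated positive penalty parameters, as they stated. This fact and its exponential counterpart both follow from estimate (5). The parameters need no coordination because the time constants they produce always lie between 1 and 2.

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] S. S. Kia, "An augmented Lagrangian distributed algorithm for an in-network optimal resource allocation problem," in *American Control Conference*, 2017.

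[3] H. Moradian and S. S. Kia, "Cluster-based distributed augmented Lagrangian algorithm for a class of constrained convex optimization problems," arXiv:1908.06634. Our numbering and comments refer to the arXiv text.

[4] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," arXiv:1609.04666.

[5] S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," arXiv:1811.08640.

[6] P. Jane-Soneira, C. Muller, F. Strehle, and S. Hohmann, "Passivity-based local design conditions for global optimality in distributed convex optimization," arXiv:2503.09854.

[7] R. P. O'Shea, "An improved frequency time domain stability criterion for autonomous continuous systems," *IEEE Transactions on Automatic Control*, vol. 12, pp. 725–731, 1967.

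[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[9] M. Li, K. Laib, T. Hatanaka, and I. Lestas, "Convergence rate bounds for the mirror descent method: IQCs, Popov criterion and Bregman divergence," arXiv:2304.03886.

[10] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, pp. 1974–1981, 2010.

[11] K. C. Kosaraju, Y. Kawano, and J. M. A. Scherpen, "Krasovskii's passivity," arXiv:1903.05182.

[12] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[13] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 32, pp. 610–616, 1970.

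[14] A. Teel, E. Panteley, and A. Loría, "Integral characterizations of uniform asymptotic and exponential stability with applications," *Mathematics of Control, Signals, and Systems*, vol. 15, pp. 177–201, 2002.

## Appendix A

**Proof of Lemma 3.1.** Move $z^\star$ to the origin and subtract from each $f^i$ its tangent plane at $x^{i\star}$. System (4) keeps its form, now with

$$
\bar b=0,\qquad f^i\ge0=f^i(0),\qquad h^i=\nabla f^i(x^i).
$$

We work on the maximal forward interval of existence. In Steps 1 and 2 all symbols refer to one agent, whose index we omit. Put

$$
d=\frac{\rho}{1+\rho},\qquad \tau=1+d\in[1,2),\qquad m=\frac1{1+2\rho}.
$$

Since $\tau m=1/(1+\rho)$, equations (4b) and (4c) become

$$
\dot v+\dot y=r=Bx-y,\qquad \tau m\dot x=-h-B^\top(v+dr). \tag{A.1}
$$

*Step 1: convexity.* Set $x(s)=h(s)=0$ for $s<0$, and define two averages over the past:

$$
\eta(t)=\frac1\tau\int_{-\infty}^te^{(s-t)/\tau}h(s)\,ds,\qquad
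G(t)=\frac1\tau\int_{-\infty}^te^{(s-t)/\tau}D\big(x(t),x(s)\big)\,ds\ \ge0 .
$$

The weight has total mass one and $D(x,x)=0$, so differentiation gives

$$
\tau\dot\eta=h-\eta,\qquad \dot G=\dot x^\top(h-\eta)-G/\tau=\tau\,\dot x^\top\dot\eta-G/\tau .
$$

Averaging the relation $D(x,x')+x^\top\nabla f(x')=f(x)+D(0,x')\ge0$ over $x'=x(s)$ gives $G+x^\top\eta\ge0$.

Put $u=h-d\dot\eta=(h+d\eta)/\tau$. The function $h$ is locally Lipschitz in $t$. By (2) and $\tau<2$, for almost every $t$,

$$
\begin{aligned}
x^\top u+4\dot x^\top\dot u
&=\frac{x^\top h+4\dot x^\top\dot h}{\tau}+\frac d\tau\Big(x^\top\eta+\frac4{\tau^2}G\Big)+\frac{4d}{\tau^2}\dot G\\
&\ge\frac12x^\top h+\frac{4d}{\tau^2}\dot G .
\end{aligned}
\tag{A.2}
$$

*Step 2: a change of variables.* Let $S=mI+B^\top B$, which is positive definite, and define $\xi$ by

$$
S\xi=mx+B^\top(v+y)+\eta .
$$

Then $S\dot\xi=m\dot x+B^\top r+\dot\eta$. Using (A.1) and $\tau=1+d$, we get

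$$
\begin{aligned}
\tau S\dot\xi&=B^\top(r-v)-\eta=S(x-\xi),\\
m\dot x+dS\dot\xi&=\tau m\dot x+dB^\top r+d\dot\eta=-B^\top v-u .
\end{aligned}
$$

That is,

$$
x=\xi+\tau\dot\xi,\qquad m\dot x+dS\dot\xi=-B^\top v-u. \tag{A.3}
$$

Multiplying the second equation by $x^\top$ and using the first yields

$$
m\,x^\top\dot x+d\,\xi^\top S\dot\xi=-v^\top Bx-x^\top u-d\tau\|\dot\xi\|_S^2 . \tag{A.4}
$$

*Step 3: one energy, used twice.* Restore the indices, let $B=\operatorname{diag}(B^1,\dots,B^N)$, and define

$$
E(z,\xi)=\frac12\Big(\|v\|^2+y^\top L^+y+\sum_i\big(m_i\|x^i\|^2+d_i\|\xi^i\|^2_{S_i}\big)\Big).
$$

The network equations are

$$
\dot y=Lv,\qquad \dot v=Bx-y-Lv,\qquad y\in\operatorname{range}L. \tag{A.5}
$$

They give $v^\top\dot v+y^\top L^+\dot y=v^\top Bx-v^\top Lv$. Adding (A.4) for all agents cancels $v^\top Bx$, leaving

$$
\frac{\mathrm d}{\mathrm dt}E(z,\xi)=-v^\top Lv-\sum_i\Big(x^{i\top}u^i+d_i\tau_i\|\dot\xi^i\|^2_{S_i}\Big). \tag{A.6}
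$$

This identity uses only (A.3) and (A.5), which are linear with constant coefficients. Since $\dot z$, $\dot\xi$ and $u$ are locally Lipschitz in $t$, those equations may be differentiated almost everywhere. Hence (A.6) also holds, almost everywhere, with $(\dot z,\dot\xi,\dot u)$ in place of $(z,\xi,u)$.

By these two identities and (A.2), the locally Lipschitz function

$$
V=E(z,\xi)+4E(\dot z,\dot\xi)+\sum_i\frac{4d_i}{\tau_i^2}G_i
$$

satisfies, almost everywhere,

$$
\dot V\le-v^\top Lv-\sum_i\Big(\frac12x^{i\top}h^i+d_i\tau_i\big(\|\dot\xi^i\|_{S_i}^2+4\|\ddot\xi^i\|_{S_i}^2\big)\Big).
$$

From $\dot x^i=\dot\xi^i+\tau_i\ddot\xi^i$ and $\tau_i<2$ we have

$$
m_i\|\dot x^i\|^2\le\|\dot x^i\|^2_{S_i}\le2\big(\|\dot\xi^i\|_{S_i}^2+4\|\ddot\xi^i\|_{S_i}^2\big).
$$

Also $d_i\tau_im_i=\rho^i/(1+\rho^i)^2$. So for some $c>0$ depending only on $L$ and the $\rho^i$,

$$
\dot V\le-c\,\Phi\quad\text{almost everywhere},\qquad V\ge c\|z\|^2 .
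$$

At $t=0$ we have $\eta=0$ and $G_i=f^i(x^i)\le x^{i\top}h^i$, and $\xi,\dot\xi,\dot z$ are fixed linear functions of $(z,h)$. Therefore $V(0)\le C'(\|z(0)\|^2+\|h(0)\|^2)$, with $C'$ depending only on $L$, $B$ and the $\rho^i$. Integrating the bound on $\dot V$ gives (5). In particular the solution is bounded, so it exists for all $t\ge0$. ∎

**Proof of Theorem 3.1.** Fix an equilibrium $z^\star\in\mathcal Z$. By (5), the solution $z$ is bounded and $\int_0^\infty\Phi\,ds<\infty$. Choose $t_n\to\infty$ with $z(t_n)\to\bar z\in\mathcal Z$. By continuous dependence on initial data, $z(t_n+\cdot)$ converges, uniformly on compact intervals, to the solution starting at $\bar z$. Through (4c), $\Phi$ is a continuous nonnegative function of the state. Since $\int_{t_n}^\infty\Phi\,ds\to0$, it vanishes along this limiting solution.

Along that solution, therefore, $\dot y=Lv=0$. Each $x^i$ is constant too: $\dot x^i=0$ if $\rho^i>0$, and $x^i=x^{i\star}$ if $f^i$ is strictly convex. By (4b), $\dot v$ is then constant, and it is zero because $v$ is bounded. So $\bar z$ is an equilibrium.

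Now apply (5) with $\bar z$ in place of $z^\star$, starting at time $t_n$:

$$
\sup_{t\ge t_n}\|z(t)-\bar z\|^2\le C\Big(\|z(t_n)-\bar z\|^2+\sum_i\|\nabla f^i(x^i(t_n))-\nabla f^i(\bar x^i)\|^2\Big).
$$

The right side tends to $0$, so $z(t)\to\bar z$. ∎

**Proof of Theorem 3.2.** Strong convexity and the rank condition make the solution of (3) unique, and hence also the equilibrium in $\mathcal Z$. Move it to the origin as above. Then $x^\top h\ge\alpha\|x\|^2$ and $\|h\|\le M\|x\|$ for some $\alpha,M>0$. So (5) gives a constant $C_1$, independent of the solution, with

$$
\|z(t)\|^2+\int_s^t\|x\|^2\le C_1\|z(s)\|^2,\qquad 0\le s\le t. \tag{A.7}
$$

Let $\dot z=Az$ denote system (4) on $\mathcal Z$ for the costs $\frac12\|x^i\|^2$ and $\bar b=0$. By Theorem 3.1, all its solutions tend to its only equilibrium $0$, so $A$ is Hurwitz.

The given system is $\dot z=Az+g$, where $g$ has $x^i$-components $(1+\rho^i)(x^i-h^i)$ and all other components zero. Thus $\|g\|$ is at most a constant times $\|x\|$. Variation of constants, Young's convolution inequality and (A.7) give $\int_0^\infty\|z\|^2\le C_2\|z(0)\|^2$, with $C_2$ independent of the solution.

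Take $t=T$ in (A.7) and integrate over $s\in[0,T]$ to obtain

$$
T\|z(T)\|^2\le C_1C_2\|z(0)\|^2 .
$$

For $T=4C_1C_2$, the norm of every solution therefore at least halves over each time interval of length $T$. Together with (A.7), this gives $\|z(t)\|\le2\sqrt{C_1}\;2^{-t/T}\|z(0)\|$. ∎
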